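# Existence of Overlap-Excluded and Other Pseudo-Likelihood Estimates of Participation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Participation probabilities for a non-probability sample are often estimated by maximising a logistic pseudo-likelihood formed with a reference probability sample. The maximum need not exist. The Overlap-Excluded (OE) approach discards reference units, so it might be expected to fail more readily than the approach of Chen, Li and Wu (CLW), which keeps them. We show that for any finite population and a Poisson reference sample, failure of OE implies failure of CLW with conditional probability at least $(1-\pi_{\max})/8$, where $\pi_{\max}$ is the largest inclusion probability. We then let the number of covariates grow in proportion to the sample sizes, assuming that all but a fixed number of covariate directions are independent symmetric noise. Under regularity conditions, we find the sharp threshold for existence and the limit of the maximised pseudo-likelihood. This extends the phase transition of Candès and Sur to logistic regression with negative weights. Within a class of design-unbiased pseudo-likelihoods, OE has the highest threshold and gains least from fitting noise. The CLW threshold is strictly lower and never exceeds one covariate per two reference units. Under positivity, the OE threshold grows without bound as the sampling fraction falls.

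## 1 Introduction

Administrative files, commercial records and web panels may cover a large part of a population without representing it. A common remedy is to model each unit's probability of appearing in such a dataset, and to weight the records by the inverses of the fitted probabilities. The covariates of the absent units are usually unknown, so the model is fitted with the help of a reference probability sample.

Several ways of fitting the model are available. Chen, Li and Wu (2020) estimate the population log-likelihood without linking the two samples; we call this the CLW approach. Kim and Wang (2019), labelled KW, use only the reference sample, with an indicator of membership in the non-probability sample attached. Beaumont et al. (2024b) and Kim and Kwon (2024) use a sample likelihood (SL) on the union of the samples, which Leedy and Kim (2026) develop further. Stacked-sample methods, including that of Wang, Valliant and Li (2021), are reviewed by Beresovsky, Gershunskaya and Savitsky (2023). Most recently, Ang et al. (2026) introduced the Overlap-Excluded (OE) pseudo-likelihood, which removes from the reference sample the units found in the non-probability sample. Under Poisson sampling, they showed that its estimator of the mean is asymptotically at least as efficient as those of CLW and KW.

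A comparison of variances presumes that the estimates exist, and Ang et al. (2026) make two observations on this which point in opposite directions. Their Remark 3 warns that a very large non-probability sample may absorb the whole reference sample. This disables OE, KW and SL, and CLW is described as free of the limitation. In their simulations with 500 reference units, however, they limited the size of the non-probability sample because of singular matrices in CLW. This paper asks which approach really fails first, and how many covariates each can support.

Existence is well understood for ordinary logistic regression. Albert and Anderson (1984) characterised it through separation of the two classes, and Sablica, Hornik and Rusch (2026) treat general categorical models. Building on Cover (1965), Candès and Sur (2020) found a sharp threshold in the ratio of dimension to sample size for Gaussian covariates. Koriyama and Bellec (2025) extended it to other convex losses. Their threshold depends on each unit's loss only through whether it is increasing, decreasing or coercive.

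These results do not describe CLW. Its pseudo-likelihood contains negative weights and may be unbounded above, so existence depends on the sizes of the design weights. Beaumont et al. (2024a) note that its estimating equation may have no solution. The same objective arises in learning from positive and unlabelled data (du Plessis, Niu and Sugiyama 2015), where Kiryo et al. (2017) connected the negative terms with overfitting. We are not aware of a sharp threshold in either literature.

This paper makes three contributions. First, for Poisson reference samples and arbitrary covariates, we bound the failure probability of OE by a multiple of that of CLW, and show that no reverse bound holds. Second, when the covariates consist of a fixed core and many independent symmetric noise variables, we derive the sharp threshold and the limiting maximum for pseudo-likelihoods with negative weights. We follow the conic-geometry strategy of Candès and Sur (2020), and use the universality theorem of Oymak and Tropp (2018). Third, in that setting we show that OE is optimal in both respects within a design-unbiased class, and we quantify its advantage.

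Section 2 sets out the notation. Section 3 treats a fixed finite population, and Section 4 treats many covariates. Section 5 evaluates the thresholds in an example, and Section 6 concludes. Regularity conditions and proofs are in the appendices.

## 2 Basic Setup

Let $\mathcal U$ be a population of $N$ units with covariates $x_i\in\mathbb R^p$, including an intercept. The non-probability sample $B$ has size $N_B$ and membership indicators $\delta_i$. The reference sample $A$ has size $n_A$ and indicators $I_i$. Its inclusion probabilities given $B$ are $\pi_i^A>0$, and its design weights are $d_i=1/\pi_i^A$. Covariates are observed on $A\cup B$.

The working model is $\pi(x_i,\theta)=\{1+\exp(-x_i^T\theta)\}^{-1}$. We do not assume that it is correct. We consider pseudo-likelihoods of the form

$$
l(\theta)=\sum_{i\in\mathcal U}\bigl[\alpha_i\log\pi(x_i,\theta)+\beta_i\log\{1-\pi(x_i,\theta)\}\bigr],\qquad \alpha_i+\beta_i\ge0. \tag{2.1}
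$$

The inequality makes $l$ concave, although an individual weight may be negative. We say that the estimate *exists* if $l$ has a unique maximiser in $\mathbb R^p$, and that the method *fails* otherwise.

We call (2.1) *design-unbiased* if the weights have the following properties.

- **A1** *Observability*: $(\alpha_i,\beta_i)$ depends on $A$ only through $I_i$, and equals $(0,0)$ when $I_i=\delta_i=0$.
- **A2** *Unbiasedness*: the design expectation of $(\alpha_i,\beta_i)$ given $B$ is $(\delta_i,1-\delta_i)$.

The three methods in Table 2.1 are design-unbiased. CLW is the only member of the class whose weights are linear in $(I_i,\delta_i)$, which is what allows it to be computed without linking. It has $\beta_i=-1$ on $B\setminus A$.

**Table 2.1: Weights for different methods**

| Method | $\alpha_i$ | $\beta_i$ | Overlap needed? |
|---|---|---|---|
| OE | $\delta_i$ | $I_id_i(1-\delta_i)$ | Yes |
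| KW | $I_id_i\delta_i$ | $I_id_i(1-\delta_i)$ | Yes |
| CLW | $\delta_i$ | $I_id_i-\delta_i$ | No |

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A unit is *active* if $\alpha_i+\beta_i>0$.

## 3 Existence in a Finite Population

The behaviour of $l$ far from the origin is governed by

$$
R(v)=\sum_{i\in\mathcal U}\bigl\{\alpha_i(x_i^Tv)_-+\beta_i(x_i^Tv)_+\bigr\}. \tag{3.1}
$$

The following lemma is the usual convex-analytic criterion, stated so as to allow negative weights.

**Lemma 1.** *The following are equivalent.*

*(a) The estimate exists.*

*(b) $R(v)>0$ for every $v\ne0$.*

*(c) The covariates of the active units span $\mathbb R^p$, and $\sum_i r_ix_i=0$ for some $r_i\in[-\beta_i,\alpha_i]$ with $-\beta_i<r_i<\alpha_i$ for every active unit.*

For OE, condition (b) says that no hyperplane weakly separates $B$ from $A\setminus B$. The SL approach is a logistic regression of $\delta_i$ on $x_i$ over $A\cup B$, with offset $-\log\pi_i^A$. An offset changes the log-likelihood by a bounded amount, so SL exists exactly when OE does.

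For CLW the condition is of a different kind:

$$
\sum_{i\in A}d_i(x_i^Tv)_+>\sum_{i\in B}x_i^Tv\qquad\text{for every }v\neq0. \tag{3.2}
$$

Sampling error on the left can violate (3.2) even when the classes are far from separated.

**Theorem 1.** *Fix the population, the covariates and $B$. Suppose that $A$ is a Poisson sample, and let $\pi_{\max}=\max_i\pi_i^A$. For every outcome of $A\setminus B$ on which OE fails, KW also fails, and*

$$
P(\text{CLW fails}\mid A\setminus B)\ge\frac{1-\pi_{\max}}{8}.
$$

*In particular, $(1-\pi_{\max})\,P(\text{OE fails})\le 8\,P(\text{CLW fails})$.*

The proofs of Lemma 1 and Theorem 1 are in Appendix A.2. The theorem includes the case where $A\setminus B$ is empty. Under Poisson sampling the CLW pseudo-likelihood can then still be evaluated, but it has a substantial chance of having no maximum.

*Remark 1.* No reverse bound holds. Take an intercept-only model with $\pi_i^A=f\in(0,1)$ and $m$ units outside $B$. OE fails with probability $(1-f)^m$, while CLW fails when $n_A\le fN_B$. If $m\to\infty$ and $m/\sqrt N\to0$, the first probability tends to zero and the second to $1/2$.

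*Remark 2.* The constant $1/8$ comes from an inequality of Feige (2006), and any improvement to that inequality carries over. It cannot be raised above $1/e$. To see this, take the intercept-only model with $N_B=\lceil1/f\rceil-1$ and $A\setminus B$ empty. CLW then fails with conditional probability $(1-f)^{N_B}$, which tends to $1/e$ as $f\to0$.

*Remark 3.* Estimating the overlap need not give the same protection as observing it. A fixed point of the OE-EM algorithm of Ang et al. (2026) solves
$$\sum_{i\in B}(1-\pi_i)x_i=\sum_{i\in A}d_i\pi_i(1-\pi_i)x_i,\qquad \pi_i=\pi(x_i,\theta).$$
When the model has one parameter per group, the factor $1-\pi_i$ cancels within groups and the CLW equation remains. In that model OE-EM has no fixed point whenever the CLW equation has no solution.

## 4 Existence with Many Covariates

We now consider a sequence of populations with $N\to\infty$, $n_A/N\to f>0$ and $p/n_A\to\kappa>0$. Up to a non-singular linear transformation, the covariates have two parts. The *core* $u_i$ has fixed dimension, contains the intercept, and may be skewed or discrete. The other covariates are independent, identically distributed and symmetric, and are unrelated to the core and to selection.

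The empirical distribution of $(u_i,\pi_i^A,\delta_i,I_i)$ is assumed to converge to the distribution of a vector $(u,\pi^A,\delta,I)$. We write $d$, $\alpha$ and $\beta$ for the corresponding weights. This is a law of large numbers for the design, and Poisson sampling is no longer required. Appendix A.1 gives the conditions in full.

*Remark 4.* The setting includes Gaussian covariates with any non-singular covariance matrix, when selection depends on a fixed number of linear combinations with a fixed joint distribution. These combinations and the intercept form the core. Every original covariate may then have a non-zero coefficient, as in Candès and Sur (2020).

Let $Z$ be standard normal and independent of $(u,\pi^A,\delta,I)$. Let $\mathcal R$ be the set of functions $r$ of $(u,\pi^A,\delta,I,Z)$ such that

$$
-\beta\le r\le\alpha,\qquad E(ru)=0.
$$

These are the possible limiting residuals in the score equation. Define

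$$
\kappa^*=\frac1f\sup_{r\in\mathcal R,\ r\ne0}\frac{\{E(Zr)\}^2}{E(r^2)}. \tag{4.1}
$$

For $a,b\ge0$, let $T(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, with $0\log0=0$. This function is non-negative, continuous and concave. For $0\le\kappa<\kappa^*$, define

$$
S(\kappa)=\sup\Bigl\{E\,T(\alpha-r,\beta+r):\ r\in\mathcal R,\ E(Zr)\ge\sqrt{f\kappa\,E(r^2)}\Bigr\}. \tag{4.2}
$$

**Theorem 2.** *Suppose that conditions **C1** to **C4** in Appendix A.1 hold and that $p/n_A\to\kappa>0$ in probability. Then $\kappa^*>0$, and the following hold.*

*(a) If $\kappa<\kappa^*$, the estimate exists with probability tending to one, and $N^{-1}\sup_\theta l(\theta)\to-S(\kappa)$ in probability.*

*(b) If $\kappa>\kappa^*$, the method fails with probability tending to one. If a weight is negative with positive limiting probability, as for CLW, then $\sup_\theta l(\theta)=\infty$ with probability tending to one.*

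The proof is in Appendix A.3. It also shows that $-S(0)$ is the maximum of the limiting pseudo-likelihood when only the core is fitted. The quantity

$$
\Delta(\kappa)=S(0)-S(\kappa)
$$

is therefore the gain in pseudo-likelihood, per population unit, that comes from fitting noise.

For OE and KW, the proof reduces (4.1) to formulae of the Candès–Sur type:

$$
\kappa_{OE}=\frac1f\min_t E\bigl[\delta(Z-t^Tu)_+^2+\pi^A(1-\delta)(Z-t^Tu)_-^2\bigr], \tag{4.3}
$$

$$
\kappa_{KW}=\frac1f\min_t E\bigl[\pi^A\delta(Z-t^Tu)_+^2+\pi^A(1-\delta)(Z-t^Tu)_-^2\bigr]. \tag{4.4}
$$

### 4.1 Comparison of the thresholds

The three thresholds share the form

$$
\kappa^*=\frac1f\sup_w\frac{\{E(Zw)\}^2}{E\{(\delta-w)^2+(d-1)\Lambda\}}, \tag{4.5}
$$

where $w$ ranges over functions of $(u,\pi^A,\delta,Z)$ with $0\le w\le1$ and $E\{(\delta-w)u\}=0$. We read $0/0$ as zero. Table 4.1 gives $\Lambda$.

**Table 4.1: Threshold factors for different methods**

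| Method | OE | KW | CLW |
|---|---|---|---|
| $\Lambda$ | $(1-\delta)w^2$ | $(\delta-w)^2$ | $w^2$ |

If $w$ is the true participation probability $\pi^B$, averaging $\Lambda$ over $\delta$ gives $(\pi^B)^2$ times the variance factor $\lambda$ of Ang et al. (2026). The terms which order the variances in fixed dimension thus also order the thresholds. The ordering extends to the whole design-unbiased class.

**Theorem 3.** *Under **C1** to **C4**, every design-unbiased pseudo-likelihood of the form (2.1) satisfies*

$$
\kappa^*\le\kappa_{OE},\qquad\text{and}\qquad \Delta(\kappa)\ge\Delta_{OE}(\kappa)\quad\text{for }0<\kappa<\kappa^*.
$$

*The thresholds are equal if and only if $\alpha>0$ and $\beta=0$ almost surely on $\{\delta=1\}$. In particular, $\kappa_{CLW}<\kappa_{OE}$ and $\kappa_{KW}<\kappa_{OE}$.*

The next result shows how large the gap can be. Let $\varepsilon=P(\delta=0)$ be the limiting fraction of the population that $B$ misses.

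**Theorem 4.** *For limiting distributions satisfying **C2** and **C4**, the following hold.*

*(a) $\kappa_{CLW}\le1/2$ and $\kappa_{KW}\le1/2$.*

*(b) Let $\pi^A=fa$, where $a$ is bounded, $E(a)=1$, the distribution of $(u,\delta,a)$ is fixed, and $P(\delta=1\mid u)>0$ almost surely. As $f\to0$,*
$$\kappa_{OE}\sim2E\{a(1-\delta)\}\log(1/f).$$

*(c) Whatever the core covariates,*
$$\kappa_{CLW}\le\frac{\varphi(\Phi^{-1}(\varepsilon))^2}{(1-\varepsilon)^2}\cdot\frac1fE\Bigl(\frac{\pi^A}{1-\pi^A}\Bigr).$$

*(d) Let $\pi^A=f<1$ be constant. Let $\varepsilon\to0$, with $P(\delta=0\mid u)\le C\varepsilon$ for a fixed $C$. Then*
$$\kappa_{OE}\sim\kappa_{KW}\sim2\varepsilon\log(1/\varepsilon),\qquad \kappa_{CLW}\sim\frac{2\varepsilon^2\log(1/\varepsilon)}{1-f}.$$

Expression (4.5) and Theorems 3 and 4 are proved in Appendix A.4.

In cases (b) and (d), OE supports about $2m\log(N/m)$ covariates, where $m=|A\setminus B|$. This form is familiar from sparse recovery (Donoho and Tanner 2009), and it can exceed the size of the reference sample. In case (d), OE supports about $(1-f)/\varepsilon$ times as many covariates as CLW.

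## 5 Numerical Illustration

Table 5.1 evaluates the thresholds for an equal-probability reference sample with $f=0.0025$. This is the smaller sampling fraction used by Ang et al. (2026). The core consists of the intercept alone. The entries are approximate evaluations of (4.3) to (4.5), and are not simulation results.

**Table 5.1: Limiting number of covariates per reference unit, $f=0.0025$**

| Coverage of $B$ | CLW | KW | OE and SL |
|---|---|---|---|
| 25% | 0.48 | 0.42 | 4.2 |
| 50% | 0.34 | 0.50 | 3.5 |
| 70% | 0.18 | 0.45 | 2.5 |
| 90% | 0.034 | 0.26 | 1.0 |
| 99% | 0.00072 | 0.052 | 0.14 |

For 500 reference units and 90% coverage, these limits correspond to roughly 17 covariates for CLW, 130 for KW and 520 for OE. The ranking of CLW and KW changes as coverage rises, as it does for their variances.

A larger core cannot raise these values. Averaging $w$ over $u$, given $(\delta,Z)$, preserves the numerator of (4.5) and the intercept constraint, and does not increase the denominator.

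## 6 Concluding Remarks

Under the conditions of this paper, excluding the overlap makes the participation model easier to fit. It removes the negative weights through which sampling error can make the CLW pseudo-likelihood unbounded. With many covariates, OE attains the highest existence threshold in the design-unbiased class, and SL shares that threshold. The advantage over CLW is large when the reference sampling fraction is small or the non-probability sample covers most of the population. Non-existence is a possible cause of the singular matrices reported by Ang et al. (2026), although we have not repeated their simulation.

The results have limits. Theorem 1 uses Poisson sampling. The assumption on the non-core covariates in Section 4 excludes a growing number of rare categories. Theorem 3 does not cover OE-EM or the stacked-sample methods, which lie outside the design-unbiased class.

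Finally, existence does not imply accuracy. Even ordinary logistic regression is biased when the dimension is proportional to the sample size (Sur and Candès 2019). We have not determined the error of the weighted mean in this regime.

## Appendices

### A.1 Regularity Conditions

- **C1** $x_i=M_N(u_i^T,\xi_i^T)^T$, with $M_N$ non-singular. The vector $u_i$ has fixed dimension $k$ and first entry one. The entries of the $\xi_i\in\mathbb R^{p-k}$ are independent draws from a fixed symmetric distribution with variance one and finite fifth absolute moment. They are independent of $\{(u_i,\pi_i^A,\delta_i,I_i):i\in\mathcal U\}$.

- **C2** The $\pi_i^A$ are bounded away from zero. In probability, the empirical distribution of $(u_i,\pi_i^A,\delta_i,I_i)$ converges weakly, together with its second moments, to the distribution of $(u,\pi^A,\delta,I)$. The limit satisfies $P(I=1\mid u,\pi^A,\delta)=\pi^A$ and $P(\delta=1,I=0)>0$. We set $f=E(\pi^A)$.

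- **C3** $(\alpha_i,\beta_i)$ is a fixed bounded continuous function of $(u_i,\pi_i^A,\delta_i,I_i)$, of one of two types:
  - (i) one weight is always zero, and the other is either zero or at least a fixed $c>0$;
  - (ii) $P\{\min(\alpha,\beta)<0\}>0$.

- **C4** $E\{\alpha(t^Tu)_-+\beta(t^Tu)_+\}>0$ for every $t\neq0$.

Condition **C2** allows the inclusion probabilities to depend on membership in $B$. Under **C2**, OE and KW are of type (i), and CLW is of type (ii). For a design-unbiased method, **C4** says only that the core does not weakly separate participants from non-participants in the limiting population.

### A.2 Proofs for a Finite Population

*Proof of Lemma 1.* Direct calculation gives

$$
l(\theta)=-R(\theta)-\sum_i(\alpha_i+\beta_i)\log\bigl(1+e^{-|x_i^T\theta|}\bigr),
$$

so $l+R$ is bounded.

Suppose (a) holds. A concave function with a unique maximiser has bounded upper level sets. If $R(v)\le0$ for some $v\ne0$, then $l$ is bounded below on the ray through $v$, which is a contradiction. Hence (b) holds.

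Suppose (b) holds. Then $l\to-\infty$ at infinity, so a maximiser exists. Since $R(v)+R(-v)=\sum_i(\alpha_i+\beta_i)|x_i^Tv|$, the active covariates span $\mathbb R^p$. Thus $l$ is strictly concave, which gives (a). The score equation gives (c), with $r_i=\alpha_i(1-\hat\pi_i)-\beta_i\hat\pi_i$, where $\hat\pi_i$ is the fitted probability.

Suppose (c) holds. The $i$th term of (3.1) is the maximum of $-r\,x_i^Tv$ over $r\in[-\beta_i,\alpha_i]$. For $v\ne0$, some active unit has $x_i^Tv\ne0$, and its $r_i$ does not attain this maximum. Therefore $R(v)>-\sum_ir_ix_i^Tv=0$, which is (b). ∎

*Proof of Theorem 1.* We use the inequality of Feige (2006), with the constant of He, Zhang and Zhang (2010). It states that independent non-negative variables $X_i$ with means at most one satisfy

$$
P\Bigl\{\sum_iX_i<\sum_iE(X_i)+1\Bigr\}\ge\frac18.
$$

If OE fails, there is a $v\neq0$ such that $c_i=x_i^Tv$ is non-negative on $B$ and non-positive on $A\setminus B$. Choose $v$ as a function of $A\setminus B$. Then $R_{KW}(v)=0$, so KW fails. For CLW,

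$$
R_{CLW}(v)=\sum_{i\in B}(I_id_i-1)c_i.
$$

If every $c_i$ on $B$ is zero, CLW fails. Otherwise, rescale $v$ so that the largest is $c_j=1$.

Under Poisson sampling, the indicators on $B$ are mutually independent and independent of $A\setminus B$. With probability $1-\pi_j^A$, unit $j$ contributes $-1$ to the sum. Independently, the inequality applied to $X_i=I_id_ic_i$ shows that the other terms sum to less than one with probability at least $1/8$. On the intersection of these events, $R_{CLW}(v)<0$. ∎

### A.3 Derivation of the Threshold

This section proves Theorem 2 and formulae (4.3) and (4.4).

Existence and $\sup l$ are unchanged by non-singular transformations of the covariates, so we take $M_N$ to be the identity. By passing to subsequences and conditioning, we may treat $(u_i,\pi_i^A,\delta_i,I_i)$ as deterministic, with the convergence in **C2**. Let $\Xi$ be the matrix with columns $\xi_i$. It has $q=p-k$ rows, and $q/N\to f\kappa$.

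For a closed convex cone $K\subset\mathbb R^N$, let $\Pi_K$ be the projection onto $K$. The *statistical dimension* of $K$ is $E\|\Pi_Kg\|^2$, where $g$ is standard normal in $\mathbb R^N$. We use the following consequence of Theorem I of Oymak and Tropp (2018). For Gaussian entries it follows from Amelunxen et al. (2014).

**Lemma 2.** *Let $K_N\subset\mathbb R^N$ be closed convex cones containing no line, whose statistical dimensions divided by $N$ tend to $h>0$. Let $\Xi$ be a $q\times N$ matrix with entries as in **C1**, and let $q/N\to h'$. The probability that $\Xi r=0$ for some non-zero $r\in K_N$ tends to one if $h'<h$, and to zero if $h'>h$.*

We also use the minimax theorem (Sion 1958) and a standard *convexity lemma*. Suppose finite convex functions on a Euclidean space converge pointwise, or pointwise in probability, to a limit which is coercive on a closed convex set. Then their minima over that set converge in the same sense to the minimum of the limit. This follows from local uniform convergence (Rockafellar 1970, Theorem 10.8).

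**Step 1: Duality.** Put $J_i=[-\beta_i,\alpha_i]$ and $H_i(r)=T(\alpha_i-r,\beta_i+r)$. Write $J$ and $H$ for the limiting versions. If $\pi=(1+e^{-\eta})^{-1}$, differentiation shows that

$$
\alpha\log\pi+\beta\log(1-\pi)=\min_{r\in J}\{r\eta-H(r)\}, \tag{A.1}
$$

with the minimum at $r=\alpha(1-\pi)-\beta\pi$. The minimax theorem then gives

$$
\sup_\theta l(\theta)=-\max\Bigl\{\sum_iH_i(r_i):\ r_i\in J_i,\ \sum_ir_iu_i=0,\ \Xi r=0\Bigr\}, \tag{A.2}
$$

where the right side is $+\infty$ if the constraints cannot be met.

Set $\eta=t^Tu$. By **C4**, the expectation of the left side of (A.1) has a maximiser $t_0$. Let $\pi_0$ be the corresponding probability, and let $r_0=\alpha(1-\pi_0)-\beta\pi_0$. The score equation shows that $r_0\in\mathcal R$.

By (A.1), the maximum is $-E\,H(r_0)$, and $E\,H(r)\le E\,H(r_0)$ for all $r\in\mathcal R$. Hence $S(0)=E\,H(r_0)$. This is positive, because **C4** implies $P(\alpha+\beta>0)>0$.

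For $0\le\sigma<S(0)$, define

$$
D_N(\sigma)=\Bigl\{r\in\prod_iJ_i:\ \sum_ir_iu_i=0,\ \sum_iH_i(r_i)\ge N\sigma\Bigr\},
$$

and let $K_N(\sigma)$ be the cone it generates. The limiting counterparts are

$$
\mathcal R(\sigma)=\{r\in\mathcal R:E\,H(r)\ge\sigma\},\qquad
h(\sigma)=\sup_{r\in\mathcal R(\sigma),\ r\ne0}\frac{\{E(Zr)\}^2}{E(r^2)}.
$$

Thus $h(0)=f\kappa^*$. Replacing $Z$ by $-Z$ inside $r$ shows that the supremum may be restricted to $E(Zr)\ge0$.

For small $\tau>0$, the function $r_0+\tau(\alpha+\beta)\pi_0(1-\pi_0)\operatorname{sign}(Z)$ belongs to $\mathcal R(\sigma)$. Therefore $h(\sigma)>0$.

**Step 2: The statistical dimension.** We show that the statistical dimension of $K_N(\sigma)$, divided by $N$, tends to $h(\sigma)$. For $s\ge0$, let

$$
F_N(s)=\frac1N\max_{r\in D_N(\sigma)}(2s\,g^Tr-s^2\|r\|^2),\qquad
F(s)=\max_{r\in\mathcal R(\sigma)}E(2sZr-s^2r^2).
$$

Then $N^{-1}\|\Pi_{K_N(\sigma)}g\|^2=\sup_sF_N(s)$ and $h(\sigma)=\sup_sF(s)$.

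The functions with values in $J$ form a weakly compact convex subset of $L^2$. The minimax theorem therefore gives $F(s)=\min_{t,\,\lambda\ge0}\Psi(t,\lambda)$, where

$$
\Psi(t,\lambda)=E\max_{r\in J}\bigl[2sZr-s^2r^2-r\,t^Tu+\lambda\{H(r)-\sigma\}\bigr].
$$

The same identity holds for $F_N(s)$, with the expectation replaced by the average over units and $Z$ by $g_i$. These averages are convex in $(t,\lambda)$, and converge pointwise in probability by **C2** and **C3**.

To check coercivity, note that $\Psi$ differs by a bounded amount from the continuous, positively homogeneous function

$$
E\max_{r\in J}\bigl[-r\,t^Tu+\lambda\{H(r)-\sigma\}\bigr].
$$

When $\lambda>0$, the choice $r=r_0$ shows that this is at least $\lambda\{S(0)-\sigma\}>0$. When $\lambda=0$ and $t\ne0$, it is positive by **C4**. So $\Psi$ is coercive on $\{\lambda\ge0\}$, and the convexity lemma gives $F_N(s)\to F(s)$ in probability for each $s$. In particular, $D_N(\sigma)$ is non-empty for large $N$.

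It remains to take the supremum over $s$.

*Weights of type (ii), or $\sigma>0$.* In this case $\|r\|^2\ge c'N$ on $D_N(\sigma)$, for some $c'>0$ and all large $N$. For type (ii), this holds because the average squared distance from zero to $J_i$ has a positive limit. For type (i), it holds because the $H_i$ are uniformly bounded and $H_i(r)\to0$ uniformly in $i$ as $r\to0$.

On the event $\|g\|\le2\sqrt N$, the supremum over $s$ is therefore attained in a fixed bounded interval. The functions $F_N$ are uniformly Lipschitz there. Hence $\sup_sF_N(s)\to h(\sigma)$ in probability. The cone is closed and contains no line, because it is generated by a compact convex set which excludes the origin.

*Weights of type (i), with $\sigma=0$.* Here $K_N(0)$ is a polyhedral cone contained in an orthant. Since $H\ge0$, we may take $\lambda=0$. After rescaling $t$,

$$
F(s)=\min_tE\max_{r\in sJ}\{2(Z-t^Tu)r-r^2\}.
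$$

As $s\to\infty$, the expectation increases to

$$
Q(t)=E\bigl[1(\alpha>0)(Z-t^Tu)_+^2+1(\beta>0)(Z-t^Tu)_-^2\bigr].
$$

The convexity lemma gives

$$
f\kappa^*=h(0)=\min_tQ(t), \tag{A.3}
$$

which proves (4.3) and (4.4).

For any $t$ and any $r\in K_N(0)$,

$$
2g^Tr-\|r\|^2=\sum_i\{2(g_i-t^Tu_i)r_i-r_i^2\}.
$$

By the sign constraints on $r$, this is at most $N$ times the empirical version of $Q(t)$. Hence $\sup_sF_N(s)\le h(0)+o_p(1)$. The reverse bound follows from the pointwise convergence of $F_N$.

In both cases $\|\Pi_{K_N(\sigma)}g\|^2\le\|g\|^2$. Uniform integrability then gives the claimed limit of the statistical dimension.

**Step 3: Above the threshold.** Let $\kappa>\kappa^*$. By Lemma 2, with probability tending to one, no non-zero $r\in D_N(0)$ satisfies $\Xi r=0$. A vector as in Lemma 1(c) would be non-zero for either type of weights, so the method fails.

For type (ii), the origin is not in $D_N(0)$ either. The constraints in (A.2) then cannot be met, so $\sup l=\infty$. This proves (b).

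**Step 4: Below the threshold.** Let $\kappa<\kappa^*$. To obtain interior residuals, subtract $\tau(\alpha_i+\beta_i)$ from both weights, where $0<\tau<1/2$. The new weights are of type (ii), and satisfy **C4** when $\tau$ is small.

By the convexity lemma, their function $F(s)$ at $\sigma=0$ tends to the original one as $\tau\to0$, for each $s$. Their threshold therefore exceeds $\kappa$ for small $\tau$. Apply Step 2 and Lemma 2 to the new weights, and rescale the resulting vector into the generating set. With probability tending to one, this gives $r_i$ in the shortened intervals with $\sum_ir_ix_i=0$. These $r_i$ are interior to $J_i$ for every active unit.

We next verify the spanning condition. On $\{\alpha+\beta=0\}$, a function $r\in\mathcal R$ does not depend on $Z$. The Cauchy–Schwarz inequality thus gives $f\kappa^*\le P(\alpha+\beta>0)$. The number $m_N$ of active units consequently satisfies $m_N-p\ge c''N$ for some $c''>0$ and all large $N$.

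By **C4**, $E\{(\alpha+\beta)uu^T\}$ is positive definite. The core columns are therefore linearly independent on the active units for large $N$.

Let $\varrho<1$ be the largest atom of the noise distribution. A vector in a given $j$-dimensional subspace is determined by a suitable set of $j$ coordinates. Each successive noise column thus lies in the span of the earlier columns with probability at most $\varrho^{m_N-p}$. Since $p\varrho^{m_N-p}\to0$, Lemma 1(c) holds with probability tending to one.

**Step 5: The maximum.** Still with $\kappa<\kappa^*$, put

$$
G(r)=E(Zr)-\sqrt{f\kappa\,E(r^2)}.
$$

This functional is concave and weakly upper semicontinuous, and $G(r')>0$ for some $r'\in\mathcal R$. Step 4 and (A.2) give $\sup l\le0$ with probability tending to one.

Let $0\le\sigma<S(\kappa)$. Some $r\in\mathcal R$ has $G(r)\ge0$ and $E\,H(r)>\sigma$. Mixing in a small proportion of $r'$ gives a member of $\mathcal R(\sigma)$ with $G>0$, so $h(\sigma)>f\kappa$. By Lemma 2 and (A.2), $\sup l\le-N\sigma$ with probability tending to one.

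Now let $S(\kappa)<\sigma<S(0)$. Then $G$ is negative on the weakly compact set $\mathcal R(\sigma)$, so its maximum there is negative. Since this set is bounded, $h(\sigma)<f\kappa$. By Lemma 2 and (A.2), $\sup l>-N\sigma$ with probability tending to one.

Finally, evaluating $l$ at $(t_0,0)$ gives $N^{-1}\sup l\ge-S(0)+o(1)$. Together these bounds prove (a). ∎

### A.4 Derivations for the Comparison of Methods

*Derivation of (4.5).* Every $r\in\mathcal R$ can be written as $\alpha(1-w)-\beta w$ with $0\le w\le1$.

We may take $w$ not to depend on $I$. For KW and CLW, and for OE on $\{\delta=0\}$, only its value at $I=1$ affects $r$. For OE on $\{\delta=1\}$, averaging over $I$ preserves the constraints and $E(Zr)$, and does not increase $E(r^2)$.

Given $(u,\pi^A,\delta,Z)$, the variable $r$ then has mean $\delta-w$ and variance $(d-1)\Lambda$. Substitution into (4.1) gives (4.5). ∎

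*Proof of Theorem 3.* Let $\mathcal G$ be generated by $(u,\pi^A,\delta,I(1-\delta),Z)$. On $\{\delta=0\}$, properties **A1** and **A2** force $(\alpha,\beta)=(0,Id)$. On $\{\delta=1\}$, they give $E\{(\alpha,\beta)\mid\mathcal G\}=(1,0)$. The conditional expectations of the weights are therefore the OE weights.

For $r\in\mathcal R$, it follows that $\bar r=E(r\mid\mathcal G)$ belongs to $\mathcal R_{OE}$, with

$$
E(Z\bar r)=E(Zr),\qquad E(\bar r^2)\le E(r^2),\qquad E\,H_{OE}(\bar r)\ge E\,H(r).
$$

The last inequality is Jensen's inequality for the concave function $T$. Hence $\kappa^*\le\kappa_{OE}$ and $S(\kappa)\le S_{OE}(\kappa)$. By Step 1 and **A2**, $S(0)$ is the same for all design-unbiased methods. Thus $\Delta(\kappa)\ge\Delta_{OE}(\kappa)$.

For the case of equality, let $t$ attain the minimum in (4.3), and put

$$
r^*=\delta(Z-t^Tu)_+-I(1-\delta)(Z-t^Tu)_-.
$$

Writing $\|\cdot\|$ for the $L^2$ norm, we have $\|r^*\|^2=f\kappa_{OE}$. The signs of $\bar r$ imply that

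$$
E(Zr)=E\{(Z-t^Tu)\bar r\}\le E(r^*\bar r)=E(r^*r)\le\|r^*\|\,\|r\|.
$$

If $\kappa^*=\kappa_{OE}$, there are therefore $r_j\in\mathcal R$ with $r_j/\|r_j\|\to r^*/\|r^*\|$ in $L^2$.

Suppose a weight is negative with positive probability. This can occur only on $\{\delta=1\}$. The event $\{\min(\alpha,\beta)<0,\ Z<t^Tu\}$ then has positive probability, and $r^*=0$ on it. On the same event, $|r_j|$ is at least the positive distance from zero to $J$. Since the norms $\|r_j\|$ are bounded, this contradicts the convergence. The weights are thus non-negative, and **A2** gives $\beta=0$ on $\{\delta=1\}$.

Suppose next that $P(\delta=1,\alpha=0)>0$. Every $r_j$ vanishes on this event, whereas $r^*>0$ on the part where $Z>t^Tu$. This is again a contradiction, so the stated condition is necessary.

The condition is sufficient by (A.3). CLW and KW both violate it on $\{\delta=1,I=0\}$, which has positive probability by **C2**. ∎

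*Proof of Theorem 4.*

*Part (a).* In (4.5), condition on $(u,\pi^A,\delta)$ and let $b$ be the conditional mean of $Zw$. Both $w$ and $1-w$ are non-negative, and $E(Z_+^2)=E(Z_-^2)=1/2$. By the Cauchy–Schwarz inequality, their conditional second moments are both at least $2b^2$.

For CLW, the integrand in the denominator is $dw^2$ when $\delta=0$, and $(1-w)^2+(d-1)w^2$ when $\delta=1$. For KW, it is $dw^2$ or $d(1-w)^2$. In both cases the denominator is at least $2E(db^2)$. The numerator satisfies $\{E(b)\}^2\le fE(db^2)$, which proves (a).

*Part (c).* The intercept constraint gives $E(1-w)=\varepsilon$. Among functions with values in $[0,1]$ and mean $\varepsilon$, an indicator of a tail of $Z$ has the largest absolute covariance with $Z$. Hence $|E(Zw)|\le\varphi(\Phi^{-1}(\varepsilon))$.

If the expectation in (c) is infinite, there is nothing to prove. Otherwise,

$$
(1-\varepsilon)^2=\{E(w)\}^2\le E\{(d-1)w^2\}\,E\Bigl(\frac{\pi^A}{1-\pi^A}\Bigr).
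$$

Substituting these two bounds into (4.5) proves (c).

*Parts (b) and (d), for OE and KW.* Put $\rho=E\{\pi^A(1-\delta)\}$ and $L=\log(1/\rho)$. In both cases $\rho\to0$, and it suffices for OE to show that $f\kappa_{OE}\sim2\rho L$.

For $c\ge0$, we have $E(Z-c)_+^2\le e^{-c^2/2}$ and $c^2\le E(Z-c)_-^2\le1+c^2$. Taking $t^Tu=\sqrt{2L}$ in (4.3) gives

$$
f\kappa_{KW}\le f\kappa_{OE}\le2\rho(1+L).
$$

For the lower bound, let $t$ attain the minimum. Fix $\tau\in(0,1)$, put $c=(1-\tau)\sqrt{2L}$, and let $W=\{t^Tu\le c\}$. The first term of (4.3) gives

$$
P(W,\delta=1)\{1-\Phi(c+1)\}\le2\rho(1+L).
$$

Since $1-\Phi(c+1)=\rho^{(1-\tau)^2+o(1)}$, it follows that $P(W,\delta=1)\to0$.

Hence $P(W)\to0$, by positivity in (b) and because $\varepsilon\to0$ in (d). Moreover $E\{\pi^A(1-\delta)1_W\}=o(\rho)$, by boundedness of $a$ in (b) and by the bound on $P(\delta=0\mid u)$ in (d).

The second term of (4.3), restricted to the complement of $W$, is thus at least $\{1-o(1)\}\rho c^2$. Letting $\tau\to0$ proves the claim. In (d), the same argument applies to (4.4), whose first term differs only by the fixed factor $f$.

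*Part (d), for CLW.* Let $\chi(s)=\varphi(\Phi^{-1}(s))$. This function is concave, vanishes at zero, and satisfies $\chi(s)\sim s\sqrt{2\log(1/s)}$ as $s\to0$. Part (c) gives the upper bound.

For the lower bound, put $\varepsilon(u)=P(\delta=0\mid u)$ and $w=1\{Z>\Phi^{-1}(\varepsilon(u))\}$. This choice is feasible in (4.5). By concavity,

$$
E(Zw)=E\,\chi(\varepsilon(u))\ge\frac{\chi(C\varepsilon)}{C}\sim\varepsilon\sqrt{2\log(1/\varepsilon)}.
$$

The denominator of (4.5) tends to $d-1=(1-f)/f$, which gives the matching lower bound. ∎

## References

Albert, A., and J. A. Anderson. 1984. "On the existence of maximum likelihood estimates in logistic regression models." *Biometrika* 71: 1–10.

Amelunxen, D., M. Lotz, M. B. McCoy, and J. A. Tropp. 2014. "Living on the edge: phase transitions in convex programs with random data." *Information and Inference* 3: 224–294.

Ang, L., R. Clark, B. Loong, and A. Holmberg. 2026. "Overlap-excluded estimation of participation probabilities for non-probability samples." arXiv preprint.

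Beaumont, J.-F., K. Bosa, A. Brennan, J. Charlebois, and K. Chu. 2024a. "Handling non-probability samples through inverse probability weighting with an application to Statistics Canada's crowdsourcing data." *Survey Methodology* 50 (1).

Beaumont, J.-F., K. Bosa, A. Brennan, J. Charlebois, and K. Chu. 2024b. "Authors' response to comments: Some new developments on likelihood approaches to estimation of participation probabilities for non-probability samples." *Survey Methodology* 50 (1).

Beresovsky, V., J. Gershunskaya, and T. D. Savitsky. 2023. "Review of quasi-randomization approaches for estimation from non-probability samples." arXiv:2312.05383.

Candès, E. J., and P. Sur. 2020. "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression." *Annals of Statistics* 48: 27–42.

Chen, Y., P. Li, and C. Wu. 2020. "Doubly robust inference with nonprobability survey samples." *Journal of the American Statistical Association* 115: 2011–2021.

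Cover, T. M. 1965. "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition." *IEEE Transactions on Electronic Computers* EC-14: 326–334.

Donoho, D. L., and J. Tanner. 2009. "Counting faces of randomly projected polytopes when the projection radically lowers dimension." *Journal of the American Mathematical Society* 22: 1–53.

du Plessis, M. C., G. Niu, and M. Sugiyama. 2015. "Convex formulation for learning from positive and unlabeled data." *International Conference on Machine Learning*.

Feige, U. 2006. "On sums of independent random variables with unbounded variance and estimating the average degree in a graph." *SIAM Journal on Computing* 35: 964–984.

He, S., J. Zhang, and S. Zhang. 2010. "Bounding probability of small deviation: a fourth moment approach." *Mathematics of Operations Research* 35: 208–232.

Kim, J. K., and Y. Kwon. 2024. "Comments on 'Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples'." *Survey Methodology* 50 (1).

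Kim, J. K., and Z. Wang. 2019. "Sampling techniques for big data analysis." *International Statistical Review* 87: S177–S191.

Kiryo, R., G. Niu, M. C. du Plessis, and M. Sugiyama. 2017. "Positive-unlabeled learning with non-negative risk estimator." *Advances in Neural Information Processing Systems* 30.

Koriyama, T., and P. C. Bellec. 2025. "Phase transitions for the existence of unregularized M-estimators in single index models." *International Conference on Machine Learning*.

Leedy, C., and J. K. Kim. 2026. "Data integration using propensity score weighting under missing at random." arXiv:2611.03353.

Oymak, S., and J. A. Tropp. 2018. "Universality laws for randomized dimension reduction, with applications." *Information and Inference* 7: 337–446.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Sablica, L., K. Hornik, and T. Rusch. 2026. "The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models." arXiv:2610.08100.

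Sion, M. 1958. "On general minimax theorems." *Pacific Journal of Mathematics* 8: 171–176.

Sur, P., and E. J. Candès. 2019. "A modern maximum-likelihood theory for high-dimensional logistic regression." *Proceedings of the National Academy of Sciences* 116: 14516–14525.

Wang, L., R. Valliant, and Y. Li. 2021. "Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts." *Statistics in Medicine* 40: 5237–5250.
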